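# Optimality of spherical covariates for least squares in random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which distribution of covariates in $\mathbb R^p$ makes linear regression from $n$ noisy examples easiest. Holzmüller conjectured that it is the uniform distribution on a sphere.

We prove this whenever $n\ge C_0p$, where $C_0$ is a universal constant. The comparison is exact at each such sample size and covers all distributions with a finite, invertible second moment matrix. The minimizer is unique up to linear maps and changes of sign, and we bound from below the cost of departing from it.

As a consequence, the smallest minimax excess risk over all designs is $\sigma^2\frac{p(n-2)}{n(n-p-1)}\,(1-O(n^{-2}))$, uniformly in this range.

## 1 Introduction

A least-squares predictor carries part of the training noise into every prediction. In a well-specified model this noise accounts for the whole excess risk, and its amplification depends only on the law of the covariates. For Gaussian covariates the excess risk is $\sigma^2p/(n-p-1)$ [1]. Covariates with independent coordinates give the same limit when $n$ and $p$ grow proportionally [4].

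Mourtada [8] proved that least squares is exactly minimax for every design, and that no design has risk below $\sigma^2p/(n-p+1)$. Gaussian covariates are therefore close to the easiest ones, but the easiest design was not identified. Holzmüller [6] extended the lower bound to interpolating predictors. After optimizing feature maps numerically, he put forward the hypothesis that the uniform law on the sphere is the exact minimizer [6, Section 6]. To our knowledge, this has not been proved for real covariates for any $p\ge2$ and $n\ge p+2$.

An expansion in powers of $1/n$ cannot decide the question. A design may share arbitrarily many moments with the sphere, so that any fixed number of terms agree. Every error term must instead be compared with the deviation from the sphere itself, however small that deviation is. We carry out such a comparison, with constants that do not depend on the dimension.

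Several of our tools are classical. Gaussian integrals for inverse determinants are standard in random matrix theory [3]. The expected determinant and adjugate of a sample covariance matrix are the basis of volume-rescaled sampling [10, 2]. We also use power series of inner products as positive definite kernels [9], a Hoeffding projection [5], and Gaussian hypercontractivity [7].

### Notations and assumptions

Let $x_1,\dots,x_n$ be independent with law $\mu$ on $\mathbb R^p$. After whitening, we assume that $\mathbb E\,xx^\top=I$. Set
$$G=\sum_{i=1}^n x_ix_i^\top,\qquad F_n(\mu)=\mathbb E\operatorname{tr}G^{-1},\qquad h_i=x_i^\top G^{-1}x_i .$$
Consider all linear regression functions, with conditionally centered noise of conditional variance at most $\sigma^2$. The minimax excess risk is then $\sigma^2F_n(\mu)$, and least squares attains it [8, Theorem 1]. The same quantity $F_n$ is the subject of the conjecture in [6].

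If $\mu$ charges a hyperplane through the origin, the risk is infinite [8, Proposition 1], so we exclude this case. The case $p=1$ follows from Jensen's inequality, so we take $p\ge2$.

Let $\mathsf u$ be the uniform law on the sphere of radius $\sqrt p$, and put
$$\varepsilon=p/n,\qquad \mathcal E(\mu)=(n-p+1)F_n(\mu)-p .$$
Throughout, $\varepsilon$ is smaller than a universal constant, and $c,C$ denote positive universal constants. Matrices and tensors carry the Frobenius norm, and $(n)_k=n(n-1)\cdots(n-k+1)$.

Jensen's inequality applied to the squared norms of a Gaussian sample gives
$$F_k(\mathsf u)\le \frac p{k-p-1}\quad(k\ge p+2),\qquad\text{hence}\qquad \mathcal E(\mathsf u)\le3\varepsilon. \tag{1}$$

Write $x=\sqrt\rho\,u$ and $u=\sqrt p\,\theta$ with $|\theta|=1$, so that $\mathbb E\rho=1$. For two points, write $\gamma=\langle\theta,\theta'\rangle$. Define an isotropic probability $\mu^\circ$ on the sphere by $\int f\,d\mu^\circ=\mathbb E[\rho f(u)]$, and let $\delta=\mu^\circ-\mathsf u$. We measure the radial and angular deviations of $\mu$ by
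$$\Gamma=p\varepsilon\,\mathbb E\frac{(\rho-1)^2}{1+\varepsilon\rho},\qquad \alpha_j^2=\Big\|\int\theta^{\otimes 2j}d\delta\Big\|^2=\iint\gamma^{2j}\,d\delta\,d\delta .$$
Note that $\alpha_0=\alpha_1=0$.

### Main results and plan of the paper

Our main result, Proposition 6, states that $F_n(\mu)\ge F_n(\mathsf u)$ for all $n\ge C_0p$, with a gap controlled by $\Gamma$ and the $\alpha_j$.

Section 2 writes the risk as the integral of a nonnegative polynomial and expands it around the sphere. Section 3 shows that a design with nearly minimal risk is close to the sphere in a weak sense. Section 4 proves that the leading terms of the expansion are positive and deduces the main result. Section 5 evaluates the minimum. The estimates on the reference measure and on the remainders are proved in the Appendix.

## 2 The risk as an integral over fitted noise

### What does fitted noise reveal about the design?

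Fit least squares to two independent vectors of $N(0,1/2)$ labels, and collect the coefficients in $g\in\mathbb R^{p\times2}$. Given the covariates, $g$ has density
$$\pi^{-p}\det G\;e^{-\sum_iz(x_i)},\qquad z(x)=x^\top Qx,\quad Q=gg^\top .$$
We will integrate over the covariates first. Put $t=\operatorname{tr}Q$, $\kappa=\pi^{-p}(n)_p$, $\hat\rho=\min(\rho,4)$, and
$$m=\int e^{-z}d\mu,\qquad M=\int xx^\top e^{-z}d\mu,\qquad L=\int(\hat\rho-1)\,xx^\top e^{-z}d\mu .$$
Define $T(\mu)=p\,\mathbb E[h_1(\rho_1-4)_+]$ and the homogeneous polynomial of degree $n$
$$\Phi(m,M,L)=m^{n-p}\Big\{\operatorname{tr}\big[(mI-M+\varepsilon L)\operatorname{adj}M\big]+(1-\varepsilon)\Big(\frac{\operatorname{tr}M}m-p\Big)\det M\Big\}.$$

**Proposition 1.** *For every $g$ we have $\Phi(m,M,L)\ge0$. Moreover,*
$$\mathcal E(\mu)-T(\mu)=\kappa\int\Phi(m,M,L)\,dg\ \ge\ \frac{p\varepsilon}2\,\mathbb E\big[(1-h_1)(\sqrt{\rho_1}-1)^2\big].$$

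*Proof.* The statistic
$$K=(n-p+1)\operatorname{tr}G^{-1}-2p+\varepsilon\sum_i\big[(1-h_i)\rho_i+h_i\hat\rho_i\big]$$
has mean $\mathcal E(\mu)-T(\mu)$. Let $\mu_g=e^{-z}\mu/m$, whose second moment matrix is $S=M/m$.

By the Cauchy–Binet formula, a sum of $k$ independent matrices $xx^\top$ with mean $S$ has expected determinant $(k)_p\det S$ and expected adjugate $(k)_{p-1}\operatorname{adj}S$. With $B=G-x_1x_1^\top$, we have $(1-h_1)\det G=\det B$ and $h_1\det G=x_1^\top\operatorname{adj}(B)x_1$. It follows that $g$ has marginal density $\kappa m^n\det S$, that
$$\mathbb E[(1-h_1)f(x_1)\mid g]=(1-\varepsilon)\,\mu_g[f],$$
and that
$$\pi^{-p}\,\mathbb E\big[K\det G\,e^{-\sum_iz(x_i)}\big]=\kappa\,m^n\det S\cdot J=\kappa\,\Phi(m,M,L), \tag{2}$$
where
$$J=\operatorname{tr}S^{-1}-2p+(1-\varepsilon)\operatorname{tr}S+\varepsilon\,\mu_g[\hat\rho\,x^\top S^{-1}x].$$
Integrating (2) over $g$ proves the identity.

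To bound $J$, let $\lambda=\sqrt\rho$, $\lambda'=(x^\top S^{-1}x/p)^{1/2}$ and $d=\operatorname{tr}(S+S^{-1}-2I)$. Since $\mu_g[\lambda'^2]=1$,
$$J=d+p\varepsilon\,\mu_g\big[(\hat\rho-1)\lambda'^2-\lambda^2+1\big].$$
For $\lambda\le2$, the bracket equals $(\lambda\lambda'-1)^2-(\lambda-\lambda')^2$, and we use $|\lambda-1|\le|\lambda\lambda'-1|+|\lambda-\lambda'|$. For $\lambda>2$, we use $\lambda'^2\ge\lambda^2/2-(\lambda-\lambda')^2$. In both cases the bracket is at least $\frac12(\lambda-1)^2-3(\lambda-\lambda')^2$. Finally,
$$p\,\mu_g[(\lambda-\lambda')^2]\le\mu_g\big[|x-S^{-1/2}x|^2\big]=\operatorname{tr}(S^{1/2}-I)^2\le d .$$
For $\varepsilon\le1/3$ we get $J\ge\frac{p\varepsilon}2\mu_g[(\lambda-1)^2]$, which gives both inequalities. ∎

### Expansion around the sphere

Let $y=y(g)$ and $\bar S$ be the values of $m$ and $S$ for $\mu=\mathsf u$. Define
$$\omega=\kappa\,y^n\,dg,\qquad \omega'=\kappa\,y^{n-2}\,dg .$$
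These measures are rotation invariant, and $\omega\le\omega'$. Appendix A.1 shows that the mass of $\omega'$ lies in $[1,3]$. It also shows that, for every orthogonal projection $\Pi$,
$$\|\bar S-I\|\le3,\qquad \bar S\preceq3I,\qquad \det\big(\bar S|_{\operatorname{ran}\Pi}\big)\ge1-2\operatorname{tr}(\Pi Q\bar S). \tag{3}$$
Here the vertical bar denotes compression to a subspace.

We describe the deviation of $\mu$ at $g$ by
$$v=(a,A,A')=y^{-1}(m-y,\ M-y\bar S,\ \varepsilon L),$$
measured in the Hilbert norm
$$|v|^2=n^2|a|^2+\|A\|^2+|\operatorname{tr}A|^2+\|A'\|^2+|\operatorname{tr}A'|^2 .$$
Let $v^\circ$ be the deviation of $\mu^\circ$. Both lie in $L^2(\omega)$, because $yv$ and $yv^\circ$ are bounded. Let $\Phi_k(v)$ be the part of degree $k$ in $v$ of $\Phi(1+a,\bar S+A,A'/\varepsilon)$, and put $\chi(s)=\min(s^2,s^3)$.

**Proposition 2.** *Uniformly in $g$, we have $|\Phi_k(v)|\le C(|v|/2)^k$, and*
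$$\mathcal E(\mu)-\mathcal E(\mathsf u)\ge T(\mu)+\int\big[\Phi_1(v)+\Phi_2(v)-C\chi(|v|)\big]\,d\omega. \tag{4}$$
*Furthermore,*
$$\int\Phi_1(v)\,d\omega=n\int K\,d(\mu-\mathsf u)\,d\mathsf u^{\otimes(n-1)},\qquad \int\Phi_2(v^\circ)\,d\omega=\binom n2\int K\,d\delta^{\otimes2}\,d\mathsf u^{\otimes(n-2)}. \tag{5}$$

*Proof.* Take a complex $v$ with $|v|\le2$, and let $N=\bar S+A$. For complex $s$ with $|s|\le1$,
$$N+s\big((1+a)I-N+A'\big)=I+Y,\qquad Y=(1-s)(\bar S-I+A)+s(aI+A').$$
By (3) and $\operatorname{tr}\bar S=p$, both $\|Y\|$ and $|\operatorname{tr}Y|$ are at most $C$. Hence
$$|\det(I+Y)|\le\exp\big(|\operatorname{tr}Y|+\|Y\|^2/2\big)\le C .$$
The first term in the braces defining $\Phi$ is the derivative of this determinant at $s=0$, so it is bounded by Cauchy's estimate. The factors $(1+a)^{n-p}$ and $\operatorname{tr}N/(1+a)-p$ are also bounded. Thus $|\Phi|\le C$ on this ball, and Cauchy's estimate gives the bound on $\Phi_k$.

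For the deviation $v$ of $\mu$, it follows that
$$y^{-n}\Phi(m,M,L)\ge\Phi_0+\Phi_1(v)+\Phi_2(v)-C\chi(|v|).$$
Indeed, for $|v|\le1$ we sum the terms of higher degree, and for $|v|>1$ we use $\Phi\ge0$. Integrating and applying Proposition 1 gives (4).

For (5), apply (2) to $\mathsf u+s(\mu-\mathsf u)$ and to $\mathsf u+s\delta$, compare coefficients in $s$, and integrate over $g$. Fubini's theorem applies because $F_{n-2}(\mathsf u)<\infty$. ∎

## 3 Designs with nearly minimal risk

To control the remainder in (4), we first need rough information on $\mu$. We begin with a bound on leverage. With $B=G-x_1x_1^\top$, we have $x_1^\top B^{-1}x_1\ge|x_1|^4/x_1^\top Bx_1$. Hence $h_1\ge(1+x_1^\top Bx_1/|x_1|^4)^{-1}$, and Jensen's inequality gives
$$\mathbb E[h_1\mid x_1]\ge\frac{\varepsilon\rho_1}{1+\varepsilon\rho_1},\qquad T(\mu)\ge p\varepsilon\,\mathbb E\frac{\rho(\rho-4)_+}{1+\varepsilon\rho}. \tag{6}$$

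**Proposition 3.** *If $\mathcal E(\mu)\le4\varepsilon$, then, for independent $x,x'$ with law $\mu$,*
$$\Gamma\le C\varepsilon,\qquad p\varepsilon\,\big(\mathbb E[(1+\rho)(1+\rho')\gamma^4]\big)^{1/2}\le C\sqrt\varepsilon .$$

*Proof.* *Leverage scores.* As in [8], add an independent point $x_0$. Put $P_{ij}=x_i^\top(G+x_0x_0^\top)^{-1}x_j$ and $\ell=P_{00}=q/(1+q)$, where $q=x_0^\top G^{-1}x_0$. Then $\mathbb Eq=F_n(\mu)$ and $\mathbb E\ell=p/(n+1)$. With $q_0=p/(n-p+1)$, expanding the square gives
$$\operatorname{Var}\ell\le\mathbb E\frac{(q-q_0)^2}{1+q}=F_n(\mu)-\frac p{n-p+1}. \tag{7}$$
Under our hypothesis this is at most $C\varepsilon/n$.

Deleting $x_1$ raises the leverage of $x_0$ by $\Delta=P_{01}^2/(1-P_{11})$, and $\mathbb E\Delta=p/n-p/(n+1)\le\varepsilon/n$. Let $\bar r(x)=1-\mathbb E[h_1\mid x_1=x]$. Since $1-\bar r(x_0)=\mathbb E[\ell+\Delta\mid x_0]$, the inequalities of Chebyshev and Markov give
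$$\mu(\bar r<1/2)\le C\varepsilon/n .$$

*Radial deviation.* The contribution of $\{\rho>8\}$ to $\Gamma$ is at most $CT(\mu)\le C\varepsilon$, by (6) and Proposition 1. The contribution of $\{\rho\le8,\ \bar r\ge1/2\}$ is at most $C\varepsilon$, by Proposition 1. The rest is at most $Cp\varepsilon\cdot\varepsilon/n$. Thus $\Gamma\le C\varepsilon$.

*Angular deviation.* Let $\mathcal G=\{1/4\le\rho\le4,\ \bar r\ge1/2\}$, and define
$$\psi(x,x')=\langle x,x'\rangle^2\,1_{\mathcal G}(x)1_{\mathcal G}(x'),\qquad \bar\psi(x)=\mathbb E\,\psi(x,x')\le4p,\qquad \Omega=\mathbb E\psi^2 .$$
The sum $Z=\sum_{j=1}^n[\psi(x_0,x_j)-\bar\psi(x_0)]$ is centered, and $\mathbb EZ^2\le n\Omega$. Since $\ell+\Delta$ does not depend on $x_1$,
$$C\sqrt{\varepsilon\Omega}\ \ge-\mathbb E[\ell Z]=n\,\mathbb E\big[\Delta\,(\psi(x_0,x_1)-\bar\psi(x_0))\big]\ \ge\ n\,\mathbb E[P_{01}^2\,\psi(x_0,x_1)]-4p\varepsilon. \tag{8}$$

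Put $B=\sum_{i=2}^nx_ix_i^\top$ and $r(x)=(1+x^\top B^{-1}x)^{-1}$, so that $\mathbb E_B\,r=\bar r$. The Woodbury formula gives
$$P_{01}=\sum_{k\ge0}\big(r(x_0)r(x_1)\big)^{k+1}\big(x_0^\top B^{-1}x_1\big)^{2k+1}.$$
Each term is a positive semidefinite kernel in $(x_0,x_1)$. Keep the first term, and apply Jensen's inequality to the jointly convex map $(\xi,B)\mapsto\xi^\top B^{-1}\xi$. This shows that $R=\mathbb E_BP_{01}$ dominates, in the order of kernels,
$$R_0(x_0,x_1)=\frac{\bar r(x_0)\bar r(x_1)\langle x_0,x_1\rangle}{n-1}.$$
By the Schur product theorem, $(R-R_0)(R+R_0)\psi$ is a positive semidefinite kernel. It is bounded, so its mean is nonnegative. Therefore
$$\mathbb E[P_{01}^2\psi]\ge\mathbb E[R^2\psi]\ge\mathbb E[R_0^2\psi]\ge\frac{\Omega}{16n^2},$$
and (8) yields $\Omega\le Cn^2\varepsilon$.

The quantity to be bounded is $p\varepsilon\|\mathbb E[(1+\rho)\theta^{\otimes4}]\|$. The set $\mathcal G$ contributes at most $C\sqrt\Omega/n\le C\sqrt\varepsilon$. Its complement contributes at most $p\varepsilon\,\mathbb E[(1+\rho)1_{\mathcal G^c}]\le C(\Gamma+\varepsilon^3)$. ∎

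## 4 Prediction error of non-spherical designs

### Unequal norms

Variation in the norm raises the risk at first order.

**Proposition 4.** *We have $T(\mu)+\int\Phi_1(v)\,d\omega\ge c\,\Gamma$.*

*Proof.* Let $B$ be the sum of $n-1$ independent matrices $u_iu_i^\top$ with $u_i\sim\mathsf u$. Put $q=u^\top B^{-1}u$ and $b=u^\top B^{-2}u\ge q^2/p$. By rotation invariance, $(q,b)$ is independent of $\rho$. The Sherman–Morrison formula, (5) and $\mathbb E\rho=1$ give
$$\int\Phi_1(v)\,d\omega=n(n-p+1)\,\mathbb E\frac{bq\,(\rho-1)^2}{(1+q)^2(1+\rho q)}-p\,\mathbb E\frac{(\rho-4)_+\,\rho q}{1+\rho q}.$$
Since $q\ge p^2/u^\top Bu$, Markov's inequality gives $\mathbb P(q\ge\varepsilon/2)\ge1/2$. The function $q^3/((1+q)^2(1+\rho q))$ increases in $q$, and $n^2\varepsilon^3/p=p\varepsilon$. So the first term is at least $c\Gamma$.

By (1), $\mathbb Eq\le\varepsilon(1+4\varepsilon)$. By concavity in $q$ and (6), the subtracted term is at most $T(\mu)+4\varepsilon\Gamma$. ∎

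### Unequal directions

Variation in direction acts at second order. For $u,u'$ on the sphere, there are orthonormal vectors $e_1,e_2$ such that
$$uu^\top+u'u'^\top=p(1+\gamma)e_1e_1^\top+p(1-\gamma)e_2e_2^\top .$$
Put $z_i=p|g^\top e_i|^2$. Rotation invariance gives
$$\int e^{-z(u)-z(u')}d\omega'=\sum_{j\ge0}w_j\gamma^{2j},\qquad w_j=\int e^{-z_1-z_2}\frac{(z_1-z_2)^{2j}}{(2j)!}\,d\omega'. \tag{9}$$
Define $W=n^2\sum_jw_j\alpha_j^2$. Appendix A.2 shows that
$$w_j\ge c\,(\varepsilon/4)^{2j},\qquad \int|v^\circ|^2d\omega\le CW. \tag{10}$$
The next proposition compares the second variation of the risk with $W$, using one constant for all degrees $j$.

**Proposition 5.** *We have $\int\Phi_2(v^\circ)\,d\omega\ge W/5$.*

*Proof.* Let $B$ now be formed from $n-2$ uniform points, and set
$$G_0=B+p(e_1e_1^\top+e_2e_2^\top),\qquad D=p(e_1e_1^\top-e_2e_2^\top),\qquad Y=G_0^{-1/2}DG_0^{-1/2}.$$
The eigenvalues of $Y$ lie in $(-1,1)$. The coefficient of $\gamma^{2j}$ in $(G_0+\gamma D)^{-1}$ is the positive semidefinite matrix $G_0^{-1/2}Y^{2j}G_0^{-1/2}$. Let $k_j$ be its expected trace. Odd powers disappear from the expected trace by the symmetry $e_1\leftrightarrow e_2$. Thus (5) reads
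$$\int\Phi_2(v^\circ)\,d\omega=(n-p+1)\binom n2\sum_jk_j\alpha_j^2. \tag{11}$$

We bound each trace from below by two diagonal entries. Cramer's rule gives
$$\sum_{i=1}^2e_i^\top(G_0+\gamma D)^{-1}e_i=\frac{\det(G_0|_{e_1^\perp})+\det(G_0|_{e_2^\perp})}{\det(G_0+\gamma D)},$$
because the terms in $\gamma$ cancel in the numerator. Moreover,
$$\frac1{\det(G_0+\gamma D)}=\pi^{-p}\int e^{-\operatorname{tr}(g^\top G_0g)-\gamma(z_1-z_2)}\,dg,$$
whose even coefficients are nonnegative. Replace $G_0$ by the smaller matrix $B$ in the numerator, and apply the Cauchy–Binet formula. We obtain
$$k_j\ge\frac{(n-2)_{p-1}}{(n)_p}\int\big[\det(\bar S|_{e_1^\perp})+\det(\bar S|_{e_2^\perp})\big]\,e^{-z_1-z_2}\frac{(z_1-z_2)^{2j}}{(2j)!}\,d\omega'. \tag{12}$$

Fix $j\ge1$. Let $U=e^{-z_1-z_2}(z_1-z_2)_+^{2j}$ and $\Pi=I-e_1e_1^\top$. The vector field $g\mapsto\Pi g$ has divergence $2(p-1)$. Along this field, $z_1$ is constant and $z_2$ increases, so $U$ is nonincreasing. The derivative of $\log y$ along it is $-2\operatorname{tr}(\Pi Q\bar S)$. The divergence theorem therefore gives
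$$(n-2)\int\operatorname{tr}(\Pi Q\bar S)\,U\,d\omega'\le(p-1)\int U\,d\omega'.$$
There is no boundary term, since $U$ is bounded and $y\le(1+2t)^{-1/2}$ (Appendix A.1).

By (3), it follows that $\int\det(\bar S|_{e_1^\perp})\,U\,d\omega'\ge\frac12\int U\,d\omega'$. The region $z_2>z_1$ is symmetric. So (12) becomes
$$k_j\ge\frac{n-p}{2n(n-1)}\,w_j ,$$
and substitution in (11) proves the claim. ∎

### Comparison with the sphere

**Proposition 6.** *There are universal constants $C_0,c_0>0$ such that, for all $p\ge2$, $n\ge C_0p$ and every isotropic $\mu$,*
$$F_n(\mu)-F_n(\mathsf u)\ \ge\ \frac{c_0}n\min\Big\{\varepsilon,\ \ \Gamma+n^2\sum_{j\ge2}(\varepsilon/4)^{2j}\alpha_j^2\Big\}.$$
*In particular $F_n(\mu)\ge F_n(\mathsf u)$. Equality holds if and only if $x$ multiplied by an independent fair sign has law $\mathsf u$.*

*Proof.* If $\mathcal E(\mu)>4\varepsilon$, the bound follows from (1). Otherwise Proposition 3 applies. Appendices A.3 and A.4 deduce from it that
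$$\int|v-v^\circ|^2d\omega\le C\sqrt\varepsilon\,\Gamma,\qquad \int\chi(|v^\circ|)\,d\omega\le C\varepsilon^{1/3}W. \tag{13}$$
Since $\Phi_2$ is a bounded quadratic form,
$$\Phi_2(v)\ge\Phi_2(v^\circ)-C|v^\circ||v-v^\circ|-C|v-v^\circ|^2 .$$
We also have $\chi(|v|)\le8\chi(|v^\circ|)+8|v-v^\circ|^2$. Insert these bounds in (4), and use Propositions 4 and 5, (10), (13) and the Cauchy–Schwarz inequality. This gives
$$\mathcal E(\mu)-\mathcal E(\mathsf u)\ge(c-C\varepsilon^{1/4})(\Gamma+W).$$
For $C_0$ large, the stated bound follows from (10).

Equality of the risks forces $\rho=1$ almost surely and $\alpha_j=0$ for all $j$. The symmetrized law then has the same moments as $\mathsf u$ on a compact set, so it equals $\mathsf u$. Conversely, signs do not affect $G$. ∎

## 5 The value of the smallest risk

**Corollary 1.** *For $n\ge C_0p$, the smallest minimax excess risk over all designs with finite, invertible second moment matrix is $\sigma^2F_n(\mathsf u)$, and*
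$$\Big(1-\frac C{n^2}\Big)\frac{p(n-2)}{n(n-p-1)}\ \le\ F_n(\mathsf u)\ \le\ \frac{p(n-2)}{n(n-p-1)} .$$

*Proof.* The first statement is Proposition 6. For the second, take $\mu=\mathsf u$ and regard $\log\det G$ as a function of $x_i$. Its Euclidean Laplacian is
$$2(1-h_i)\operatorname{tr}G^{-1}-2x_i^\top G^{-2}x_i .$$
With $\partial=x_i\cdot\nabla_{x_i}$, we have $\partial\log\det G=2h_i$ and $\partial^2\log\det G=4h_i(1-h_i)$. The spherical Laplacian is the Euclidean one minus $(\partial^2+(p-2)\partial)/p$, and it has mean zero. Summing over $i$ gives
$$(n-p-1)F_n(\mathsf u)=p-\frac{2p}n-\frac{2n}p\operatorname{Var}h_1 .$$
This proves the upper bound, at both $n$ and $n-1$. Then (7), applied at $n-1$, gives
$$\operatorname{Var}h_1\le F_{n-1}(\mathsf u)-\frac p{n-p}\le\frac{2p(p-1)}{(n-1)(n-p)(n-p-2)},$$
and the lower bound follows. ∎

## 6 Conclusion

Once the sample size exceeds a universal multiple of the dimension, the sphere is exactly the easiest design for linear regression. Up to linear maps and signs, every other choice of $p$ features passes strictly more label noise into the least-squares prediction. This proves Holzmüller's conjecture in that range and replaces Mourtada's distribution-free lower bound by the optimal one.

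We have not computed $C_0$, and we do not prove the conjecture for $n<C_0p$. Our remainder estimates need $p/n$ to be small, so reaching the interpolation threshold would require a further idea.

## Appendix

### A.1 The tilted uniform law

By sign symmetry in an eigenbasis of $Q$, the matrices $\bar S$ and $Q$ commute. For a unit vector $e$, the tangent field $\langle u,e\rangle(e-\langle u,e\rangle u/p)$ has spherical divergence $1-\langle u,e\rangle^2$. Integration by parts against $e^{-z}$ gives
$$1-e^\top\bar Se=2e^\top Q\bar Se-\tfrac2p\,\mathsf u_g\big[\langle u,e\rangle^2z\big].$$
Hence $\bar S\succeq I-2Q\bar S$. The last bound in (3) follows from $\prod_i(1-s_i)\ge1-\sum_is_i$ for $s_i\in[0,1]$; it is trivial when its right side is negative.

The matrix $\bar S-I$ has trace zero. It has at most two negative eigenvalues, because $Q$ has rank at most two, and each is at least $-1$. This proves the rest of (3).

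We also have $\bar S\succeq(I+2Q)^{-1}$, and therefore
$$-\frac d{ds}\log y(\sqrt s\,g)\ge\frac t{1+2st}. \tag{14}$$
In particular $y\le(1+2t)^{-1/2}$.

Write $|\omega'|$ for the mass of $\omega'$. The marginal density of $g$ at sample size $n-2$ gives
$$\int\det\bar S\,d\omega'=(n)_p/(n-2)_p\in[1,2].$$
The divergence theorem for the field $g$ gives $(n-2)\int\operatorname{tr}(Q\bar S)\,d\omega'=p\,|\omega'|$. Since $1-2\operatorname{tr}(Q\bar S)\le\det\bar S\le1$, we conclude that $1\le|\omega'|\le3$.

By (14), $y\sqrt{1+2t}$ is nonincreasing on each ray. So under $\omega'/|\omega'|$, the variable $t$ is stochastically dominated by the law with density proportional to $t^{p-1}(1+2t)^{-(n-2)/2}$. The $k$-th moment of this law is $\prod_{i=0}^{k-1}\frac{p+i}{n-2p-2i-4}$. We use this for $k\le n/4$, and $t\le1\le4k/n$ otherwise, to obtain
$$\int_{t\le1}t^k\,d\omega'\le3\Big(\frac{4(p+k)}n\Big)^k\quad(k\ge1),\qquad \int z(u)^k\,d\omega'\le C\varepsilon^k\quad(1\le k\le4). \tag{15}$$
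The second bound also uses that the rotation average of $z(u)^k$ is at most $(2k-1)!!\,t^k$.

Finally, let $Q'\succeq0$ have rank at most $\min(2,p-1)$. We claim that
$$\int e^{-u^\top Q'u/2}\,d\mathsf u\le C\int e^{-u^\top Q'u}\,d\mathsf u. \tag{16}$$
Write $u=\sqrt p\,\xi/|\xi|$ with $\xi$ standard Gaussian. By Jensen's inequality in $|\xi|^2$, the left side is at most $\det(I+Q')^{-1/2}$. The kernel of $Q'$ has dimension at least $p/3$. With probability at least $c$, independently of $\xi^\top Q'\xi$, the projection of $\xi$ on this kernel has squared norm at least $p/6$. The integral on the right is therefore at least $c\det(I+12Q')^{-1/2}$. Since the rank is at most two, (16) follows.

### A.2 The coefficients $w_j$: proof of (10)

We use the notation of Proposition 5. Let $a_1>0$ and $-a_2<0$ be the nonzero eigenvalues of $Y$. The left side of (9) equals $(n)_p\,\mathbb E\det(G_0+\gamma D)^{-1}$. Partial fractions give
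$$w_j=(n)_p\,\mathbb E\frac{a_1^{2j+1}+a_2^{2j+1}}{(a_1+a_2)\det G_0}.$$
This is the moment sequence of a positive measure, so $w_{j+1}/w_j\ge w_1/w_0$.

Let $\tilde{\mathbb E}$ denote expectation reweighted by $1/\det G_0$, and let $E=\operatorname{span}(e_1,e_2)$. Then
$$\frac{w_1}{w_0}\ge\tilde{\mathbb E}[a_1a_2]=p^2\,\tilde{\mathbb E}\det(G_0^{-1}|_E)\ge p^2\,\tilde{\mathbb E}\frac1{\det(G_0|_E)}\ge\frac{p^2}{\det(\tilde{\mathbb E}G_0|_E)} .$$
Under this reweighting, the $n-2$ points form a mixture over $g$ of independent samples from $\mathsf u_g$. So (3) gives $\tilde{\mathbb E}G_0\preceq4nI$, and hence $w_{j+1}\ge\varepsilon^2w_j/16$. Jensen's inequality and (15) give $w_0\ge c$. This proves the first part of (10).

For $v^\circ=(a,A,0)$, formula (9) gives
$$n^2\int a^2d\omega=W,\qquad \int\|A\|^2d\omega=p^2\sum_jw_j\alpha_{j+1}^2\le16W .$$
Since $\operatorname{tr}A=pa$, the second part follows. ∎

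### A.3 The radial remainder: first bound in (13)

With $z=z(u)$, we have $y(v-v^\circ)=\mathbb E\,\Theta_\rho(u)$, where
$$\Theta_\rho(u)=\Big(e^{-\rho z}-\rho e^{-z}+\rho-1,\ \ \rho(e^{-\rho z}-e^{-z})\,uu^\top,\ \ \varepsilon(\hat\rho-1)\rho e^{-\rho z}\,uu^\top\Big).$$
Let $\|\cdot\|_*$ be the norm of $L^2(\omega')$ built on $|\cdot|$. We must bound $\|\mathbb E\Theta_\rho\|_*^2$. We have $\Theta_1=0$, and the derivative at $\rho=1$ is
$$\Psi(u)=\big(1-e^{-z}-ze^{-z},\ -ze^{-z}uu^\top,\ \varepsilon e^{-z}uu^\top\big).$$

For $\rho\le4$, the second derivatives in $\rho$ of the three scalar factors are bounded by $z^2$, $Cz$ and $C\varepsilon(1+z)$. For $\rho>4$, the factors themselves are bounded by $\min(\rho^2z^2,\rho z)$, $\rho\min(1,\rho z)$ and $3\varepsilon\rho$. Put $f=(\rho-1)1_{\rho\le4}$. Using (15) and $n\varepsilon^2=p\varepsilon$, we get
$$\|\Theta_\rho-f\Psi\|_*\le Cp\varepsilon\frac{(\rho-1)^2}{1+\varepsilon\rho},\qquad\text{so}\qquad\|\mathbb E\Theta_\rho-\mathbb E[f\Psi]\|_*\le C\Gamma .$$

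The kernel $k(\gamma)=\langle\Psi(u),\Psi(u')\rangle_*$ depends only on $\gamma$ and is even. Along a great circle $u(\phi)$ parametrized by angle, $|\dot z|\le z(u)+z(\dot u)$. Hence (15) gives $\|\Psi\|_*+\|\dot\Psi\|_*\le Cp\varepsilon$.

It follows that $k(\cos\phi)$ and its second derivative are bounded by $C(p\varepsilon)^2$. Its first derivative vanishes at $\pi/2$, so
$$|k(\gamma)-k(0)|\le C(p\varepsilon)^2\gamma^2 .$$
Since $\mathbb Ef=-\mathbb E[(\rho-1)1_{\rho>4}]$, both $p\varepsilon|\mathbb Ef|$ and $p\varepsilon\,\mathbb Ef^2$ are at most $C\Gamma$. Therefore
$$\|\mathbb E[f\Psi]\|_*^2\le C(p\varepsilon)^2\big[(\mathbb Ef)^2+\mathbb Ef^2\,(\mathbb E\gamma^4)^{1/2}\big]\le C\Gamma^2+C\sqrt\varepsilon\,\Gamma,$$
by Proposition 3. As $\Gamma\le C\varepsilon$, the claim follows. ∎

### A.4 The angular remainder: second bound in (13)

*Contribution of $t\le1$.* We use Gaussian hypercontractivity [7, Chapter 5]: a polynomial $f$ of degree at most $2j$ in a standard Gaussian vector $\xi$ satisfies $\|f\|_3\le2^j\|f\|_2$. Minkowski's inequality extends this to matrix-valued polynomials.

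Let $f(\xi)=\int\Xi\,\langle\theta,\xi\rangle^{2j}d\delta$, where $\Xi=1$ or $\Xi=\theta\theta^\top$. Put $\bar\alpha=\max_{i\le j}\alpha_i$ in the first case and $\bar\alpha=\max_{i\le j+1}\alpha_i$ in the second.

By Wick's formula, $\mathbb E\langle\theta,\xi\rangle^{2j}\langle\theta',\xi\rangle^{2j}$ is an even polynomial in $\gamma$ of degree $2j$. Its coefficients are nonnegative and sum to $(4j-1)!!$. So $\|f\|_3\le(8j)^j\bar\alpha$. By homogeneity and $\mathbb E|\xi|^{2j}\ge(c(p+j))^j$, the $L^3$ norm of $f$ on the unit sphere is at most $(Cj/(p+j))^j\bar\alpha$.

Next, $|g^\top\theta|^{2j}$ equals $4^j/\binom{2j}j$ times the average of $\langle\theta,ge\rangle^{2j}$ over unit vectors $e\in\mathbb R^2$, and $|ge|^2\le t$. Under a uniform rotation of $g$, the $L^3$ norm of $\int\Xi\,z^j\,d\delta/j!$ is therefore at most $(Cpt/(p+j))^j\bar\alpha$. By (15), its norm in $L^3(1_{t\le1}\omega)$ is at most $(C\varepsilon)^j\bar\alpha$.

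On this region $y\ge e^{-t}\ge e^{-1}$. Expanding $e^{-z}$, using $p=n\varepsilon$ and summing geometric series, we find
$$\Big(\int_{t\le1}|v^\circ|^3d\omega\Big)^{1/3}\le\sum_{j\ge2}C^j\beta_j,\qquad \beta_j=n\varepsilon^j\alpha_j .$$

We have two bounds on $\beta_j$. By (10), $\beta_j\le C^j\sqrt W$. For $j\ge2$, the triangle inequality gives $\alpha_j\le(\mathbb E[\rho\rho'\gamma^4])^{1/2}+\sqrt3/p$, so Proposition 3 gives $\beta_j\le C\varepsilon^{j-3/2}$. Using the first bound with exponent $2/3$ and the second with exponent $1/3$ yields
$$\int_{t\le1}|v^\circ|^3d\omega\le C\sqrt\varepsilon\,W .$$

*Contribution of $t>1$.* Here we extrapolate from smaller values of $g$, which carry much more weight. Let $\eta=n^{-2/3}$ and $(s_1,s_2,s_3)=(1-\eta,\,1-2\eta,\,1/2)$.

When $p=2$, replace $Q$ by $Q-\lambda_{\min}(Q)I$ while deriving (17). This does not change $v^\circ$, since $\mu^\circ$ and $\mathsf u$ live on the same sphere. For every $p$, (16) then gives $y(\sqrt{s_i}\,g)\le Cy(g)$. For $z\ge0$,
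$$0\le e^{-z}-2e^{-s_1z}+e^{-s_2z}=e^{-s_2z}(1-e^{-\eta z})^2\le C\eta^2e^{-z/2}.$$
Multiply by $(1,uu^\top,0)$, whose norm is at most $2n$, and integrate against $\delta$. We have
$$\int e^{-z/2}d|\delta|\le y(\sqrt{s_3}\,g)\big(2+|v^\circ(\sqrt{s_3}\,g)|\big).$$
Dividing by $y(g)$ gives
$$|v^\circ(g)|\le C\sum_{i=1}^3|v^\circ(\sqrt{s_i}\,g)|+Cn^{-1/3}. \tag{17}$$
Separating cases according to which term on the right is larger, we obtain
$$\chi(|v^\circ(g)|)\le Cn^{-1/3}|v^\circ(g)|^2+C\sum_{i=1}^3|v^\circ(\sqrt{s_i}\,g)|^2 .$$

Return to the original $Q$. For $t>1$ and $s\in[1/2,1]$, (14) gives $y(g)\le e^{-(1-s)/3}\,y(\sqrt s\,g)$. A change of variables and (10) then give
$$\int_{t>1}|v^\circ(\sqrt{s_i}\,g)|^2d\omega\le s_i^{-p}e^{-n(1-s_i)/3}\int|v^\circ|^2d\omega\le Ce^{-n^{1/3}/4}\,W .$$
The region $t>1$ thus contributes at most $Cn^{-1/3}W\le C\varepsilon^{1/3}W$. Together with the bound for $t\le1$, this proves the claim. ∎
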